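# THE STATISTICAL COST OF SOURCE-SPAN PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of fine-tuned checkpoints can be adapted to a new task by projecting the target descent field onto the span of the source tangent fields. The existing oracle inequality for this projection has error proportional to $\kappa^{-2}$, where $\kappa$ is a restricted-eigenvalue constant. It also requires a sample size quadratic in the effective sparsity $L$. Under the same population assumptions, we replace the factor $\kappa^{-2}$ by logarithms and reduce the sample size to order $L\log L\log(LM/\delta)$, for $M$ atoms and failure probability $\delta$. Lower bounds show that this sample size is optimal when $L$ is polynomial in $M$, and that a factor $\log(1/\kappa)$ in the error is unavoidable. For conditionally sub-Gaussian residuals, we obtain the minimax rate, free of $\kappa$ in this range, from the optimal sample size onward. The upper bounds follow from a general reduction that converts any symmetric estimator with small in-sample error into a source combination with comparable population error.

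## 1 INTRODUCTION

Checkpoints fine-tuned from one base model often act similarly on a new task, and that task usually has few labels. A theory of source reuse must therefore answer two questions: how many labels are needed, and how much accuracy is lost when sources are nearly redundant? *The Geometry of Transfer* (Anonymous, 2026) addresses both in its main result, Theorem 4.3. With $q$ active atoms among $M$ and effective sparsity $L\gtrsim q/\kappa^2$, its sparse-group estimator has squared error of order $L\log(M/\delta)/n$. The sufficient sample size given there is at least of order $L^2\log(M/\delta)$.

Fixed-design regression suggests that the error can be much smaller. Model selection and aggregation attain in-sample rates with no eigenvalue factor (Rigollet and Tsybakov, 2011), including the doubly sparse rate (Cai et al., 2022; Zhang et al., 2026). Transfer, however, is evaluated on new inputs. Only individual atoms are assumed sub-Gaussian, so their linear combinations can concentrate on rare inputs. The residual may be large on those same inputs and need not be conditionally centered.

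The usual passage to population error is a uniform comparison of norms (Rudelson and Zhou, 2013). For bounded, well-conditioned systems, order $q\log^2q\log M$ observations suffice (Brugiapaglia et al., 2021). Burstein et al. (2026) obtain $q\log q\log(M/q)$ for Fourier and Hadamard matrices, and the factor $\log q$ is necessary for Hadamard matrices (Błasiok et al., 2019). Candès and Plan (2011) avoid this factor for a fixed signal under isotropy, at the price of extra factors in the noisy error. Multistage mirror descent retains the factor $\kappa^{-2}$ and has a burn-in that grows with the signal-to-noise ratio (Juditsky et al., 2023). Distribution-free predictors need no eigenvalue condition, but they leave the span, and their error scales with the response instead of the residual (Mourtada et al., 2022).

We separate denoising from generalization. A base estimator supplies fitted values at observed inputs. A dual program then locates nearly all of the coefficient mass, and an online pass converts the fitted values into coefficients that generalize. The last two steps lose only a constant factor, even at sample sizes where uniform norm comparison fails.

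Our contributions are threefold. First, we prove this reduction for an arbitrary symmetric base estimator. Second, we derive an oracle inequality with logarithmic dependence on $\kappa$ and nearly linear sample size, allowing misspecification and vector outputs. Third, we prove lower bounds for both the sample size and the error. The appendix contains the proofs.

## 2 THE SOURCE-SPAN MODEL

We use the model of Anonymous (2026). The $M$ atoms are partitioned into sources $\mathcal E_1,\dots,\mathcal E_S$. Atom $j$ induces a tangent field $\phi_j$, and the target loss has curvature $W_0$ and score $g$ at the base model. Set
$$Z_j=W_0(X)^{1/2}\phi_j(X),\qquad \mathbf Z=(Z_1,\dots,Z_M),\qquad R=-W_0(X)^{-1/2}g(X,Y).$$
We observe $n_{\rm fit}$ independent copies of $(\mathbf Z,R)$. The vectors $Z_j$ and $R$ may have any finite dimension, and squared-error regression is the scalar case.

Write $\|\cdot\|$ for the Euclidean norm. The population seminorm, and its empirical version on a sample of size $m$, are
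$$\|u\|_G^2=\mathbb E\|\mathbf Zu\|^2,\qquad |u|^2=\frac1m\sum_{i=1}^m\|\mathbf Z_iu\|^2=u^\top\hat{\mathbf G}u .$$
The first is the quantity denoted $\|\Phi u\|_0^2$ in that paper. Let $a^\star$ represent the projection of the target descent field. Then $\varepsilon=R-\mathbf Za^\star$ satisfies $\mathbb E\mathbf Z^\top\varepsilon=0$.

**Assumption 1.** *For all $j$, $\mathbb E\exp(\|Z_j\|^2/K^2)\le e$. Moreover, $\mathbb E\exp(\|\varepsilon\|^2/K_\star^2)\le e$.*

We call the dictionary *bounded* if $\|Z_j\|\le K$ almost surely for every $j$.

Let $T=\operatorname{supp}(a^\star)$, with $|T|\le q$. Let $G_\star$ be the union of the sources that meet $T$, and put $D_\star=|G_\star|$ and $w_s=|\mathcal E_s|^{1/2}$. For a penalty ratio $\mu=\lambda_{\rm src}/\lambda_{\rm atom}\ge0$, define
$$\mathcal P(u)=\|u\|_1+\mu\sum_sw_s\|u_{\mathcal E_s}\|,\qquad \mathcal P_{\rm in}(u)=\|u_T\|_1+\mu\sum_{\mathcal E_s\subset G_\star}w_s\|u_{\mathcal E_s}\|,$$
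and $\mathcal P_{\rm out}=\mathcal P-\mathcal P_{\rm in}$.

**Assumption 2.** *For some $\kappa\in(0,K]$, $\|u\|_G\ge\kappa\|u_{G_\star}\|$ whenever $\mathcal P_{\rm out}(u)\le3\mathcal P_{\rm in}(u)$.*

These assumptions follow from Assumptions 4 and 5 of Anonymous (2026). Fix $\delta\in(0,1)$ and an effective sparsity
$$L\ge K^2(\sqrt q+\mu\sqrt{D_\star})^2/\kappa^2 .$$
The sample-size scale of our results is
$$N=L\,\ell\log(eL),\qquad \ell=\log(eLM/\delta).$$
For a bounded dictionary we instead set $N=L\ell$.

Finally, let $\mathcal F$ be a known family of $q$-element subsets of $[M]$, one of which contains $T$, and put
$$H=q+\log|\mathcal F|\le q\log(eM).$$
The family of all $q$-subsets is always admissible. If each source has $d$ atoms and $s_0\le q\le s_0d$, the *doubly sparse family* consists of the $q$-subsets meeting at most $s_0$ sources. For this family, $H\le q+q\log(es_0d/q)+s_0\log(eS/s_0)$.

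## 3 FROM FITTED VALUES TO TRANSFER COEFFICIENTS

We rescale the atoms so that $K=1$. In this section $L$ and $\ell$ are enlarged by absolute factors, as specified in Appendix A.1. Set $B=1$ for a bounded dictionary and $B^2=6\log L$ otherwise. Let $\bar{\mathbf Z}$ have columns $Z_j\mathbf 1\{\|Z_j\|\le B\}$.

The procedure takes a permutation-invariant base estimator $\check a$ and a radius $r>0$. Our applications use
$$\check a\in\arg\min_{a\in\mathcal A}\Big\{\frac1{2m}\sum_{i=1}^m\|R_i-\mathbf Z_ia\|^2+\lambda\mathcal P(a)\Big\}.\tag{3.1}$$
Here $\mathcal A$ is either $\mathbb R^M$ or the set $\mathcal A_{\mathcal F}$ of vectors supported within a member of $\mathcal F$. Ties are resolved by a rule that depends only on the objective.

Put $n=\lfloor n_{\rm fit}/4\rfloor$, and split the data into blocks I, II and III of sizes $n$, $2n$ and $n$. Let $\tau=C_2\sqrt L$, where $C_2$ is the absolute constant in Lemma A.4. On block I, compute a pilot and a localization set:
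$$\hat a\in\arg\min\{\mathcal P(a):|a-\check a|\le r\},\qquad \mathcal K=\{a:|a-\hat a|\le2r,\ \mathcal P(a)\le\mathcal P(\hat a)+2\tau r\}.\tag{3.2}$$

We next screen atoms through a duality gap, a device related to the screening rules of Fercoq et al. (2015). Still on block I, minimize $\sum_j(|y_j|-1/3)_+$ over $\beta,\gamma,y\in\mathbb R^M$ subject to
$$\hat{\mathbf G}\beta=\gamma+y,\quad|\beta|\le\tau,\quad\|\gamma_{\mathcal E_s}\|\le\mu w_s\ \ \forall s,\quad\|y\|_\infty\le1,\quad\mathcal P(\hat a)-\langle\gamma+y,\hat a\rangle\le2\tau r.\tag{3.3}$$
The screened set is $\hat T=\{j:|y_j|>2/3\}$.

The correction combines gradient descent on a set $A$ with the exponentiated-gradient update of Kivinen and Warmuth (1997). A *state* is a pair $w=(z,p)$, where $z$ is supported on $A$ and $p$ is a probability vector on $[M]\times\{+,-\}$. For a radius $\rho$, define
$$[w]=z+\rho(p^+-p^-),\qquad D(w,w')=\tfrac12|A|\,\|z-z'\|^2+\rho^2\,\mathrm{KL}(p\|p').$$
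The initial state $w_0$ has $z=0$ and uniform $p$. The update $w\oplus h$ adds $h_A/|A|$ to $z$, multiplies $p_j^\pm$ by $e^{\pm h_j/\rho}$, and renormalizes $p$. Terms involving $A$ are omitted if $A$ is empty.

Take $A=\hat T$ and $\rho=28\tau r$. Given an ordering of block II, let $\mathbf Z_t$ denote its observation number $n+t$. Let $\check a_t$ be the base estimator fitted to its first $n+t$ observations, including the current one. Starting from $w_1=w_0$, set $a_t=\hat a+[w_t]$ and
$$h_t=\frac{\bar{\mathbf Z}_t^\top\mathbf Z_t(\check a_t-a_t)}{4B^2},\qquad w_{t+1}=\arg\min\{D(w,w_t\oplus h_t):\hat a+[w]\in\mathcal K\}.\tag{3.4}$$

**Algorithm 1** Conversion of in-sample fits

1. Compute (3.2). If $n\ge B^2L\ell\log L$, return $\tilde a=\hat a$.
2. Compute $\hat T$ from (3.3).
3. For each of $\lceil\ell\rceil$ independent uniform orderings of block II, run (3.4) and store $a_1,\dots,a_n$.
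4. Fit the base estimator on block III. Return the stored vector $\tilde a$ nearest to it in the empirical seminorm of that block.

If any program has no feasible point with finite objective, the algorithm returns zero.

## 4 THEORETICAL PROPERTIES

We state the reduction first, followed by the oracle inequality and the lower bounds. The constants $C,C_0,c>0$ are absolute. In particular, they do not depend on the output dimension or on the size of $a^\star$.

**Theorem 4.1.** *Suppose the atoms satisfy Assumptions 1 and 2, and $n_{\rm fit}\ge C_0N$. Suppose that $\mathbb P(|\check a-a^\star|>r)\le\delta_0$ for every sample size $m\in[n,2n]$, where the seminorm is computed on the sample used to fit $\check a$. Then Algorithm 1 satisfies*
$$\|\tilde a-a^\star\|_G\le Cr$$
*with probability at least $1-\delta/2-CN^2\delta_0$. No condition on $\varepsilon$ is needed.*

The restricted eigenvalue determines when the conversion is possible, but it does not multiply the error. Applying the theorem to (3.1) gives our main result. Define
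$$\Xi=H\log\frac{eL\log(eM)}H+\ell\log(eL),\qquad\Gamma=1+\frac{N\log(eL)}{n_{\rm fit}} .$$

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold and $n_{\rm fit}\ge C_0N$. In each case below, $(\mathcal A,\lambda,r)$ can be chosen from the stated parameters so that the bound holds with probability at least $1-\delta$.*

*(a) Without further conditions,*
$$\|\tilde a-a^\star\|_G^2\le\frac{CK_\star^2}{n_{\rm fit}}\min\{\Gamma\,\Xi,\ L\ell\}.$$

*(b) If $\mathbb E(e^{\langle v,\varepsilon\rangle}\mid\mathbf Z)\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then*
$$\|\tilde a-a^\star\|_G^2\le\frac{C\sigma^2(H+\ell)}{n_{\rm fit}} .$$

*The bound with $L\ell$ is attained with $\mathcal A=\mathbb R^M$, using polynomially many convex programs.*

For comparison, take the smallest admissible $L$ and the penalty calibration of Anonymous (2026), for which $\mu\lesssim1$. The error in their Theorem 4.3 is then of order $K_\star^2L\log(M/\delta)/n_{\rm fit}$, and their sample-size condition implies $n_{\rm fit}\gtrsim L^2\log(M/\delta)$. In that range, $\Gamma\le C$ and $\Xi\le CL\log(eM/\delta)$. Thus part (a) is never worse, up to constants. It also applies from a nearly linear sample size, and $\Gamma\le C\log(eL)$ throughout its range.

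**Theorem 4.3.** *Let $q$ be a power of two dividing $M$. Let $K=1$, $\mu=0$, $\kappa\le1/4$, $L=q/\kappa^2$ and $\delta\le1/8$. All laws below are scalar, satisfy Assumption 1, and have $\mathbb E\mathbf Z^\top\mathbf Z=\kappa^2I$.*

*(a) Suppose $n_{\rm fit}\le cL\log(eL)\log(eM/\delta)$. There is a finite family of noiseless laws with distinct $q$-sparse coefficients such that every estimator misidentifies one of them with probability greater than $\delta$. The same holds with a bounded dictionary if $n_{\rm fit}\le cL\log(eM/\delta)$.*

*(b) Let $\mathcal F$ be a doubly sparse family and $n_{\rm fit}\ge L\log(eM/\delta)$. For every estimator $\tilde a$, there is a law with a bounded dictionary and $a^\star\in\mathcal A_{\mathcal F}$ under which, with probability greater than $\delta$,*
$$\|\tilde a-a^\star\|_G^2\ge\frac{cK_\star^2}{n_{\rm fit}}\Big\{H\log\frac e{\kappa^2}+\log\frac1\delta\,\log(eL)\Big\}.$$
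*Over laws satisfying the condition of Theorem 4.2(b), the corresponding lower bound is $c\sigma^2\{H+\log(1/\delta)\}/n_{\rm fit}$.*

In the setting of Theorem 4.3, suppose that $L$ is at most a fixed power of $M$. The upper and lower bounds then match in three ways.

- **Sample size.** The scale $N$ is optimal. Below it, no error bound that vanishes with $K_\star$ can hold, since such a bound would identify the laws in part (a).
- **Conditionally sub-Gaussian residuals.** Theorem 4.2(b) is minimax optimal for all $n_{\rm fit}\ge C_0N$. Indeed, $|\mathcal F|\ge M/q$ gives $H\ge\log(eM)$.
- **General residuals.** Theorem 4.2(a) is minimax optimal once $n_{\rm fit}\ge C_0N\log(eL)$, provided $H\gtrsim q\log(eM)$ or $\kappa^{-2}\ge\log(eM)$. In either case the first term of $\Xi$ is at most $CH\log(e/\kappa^2)$. That term increases with $H$, so it also dominates $\log(eM)\log(eL)$.

For example, with unrestricted supports, $q\le\sqrt M$ and fixed $\delta$, the minimax error in the last regime has order
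$$K_\star^2\,\frac{q\log M}{n_{\rm fit}}\,\log\frac{eK^2}{\kappa^2}.$$
The earlier bound has $K^2/\kappa^2$ in place of the last logarithm.

## 5 CONCLUDING REMARKS

Source redundancy has a polynomial effect on the number of labels required, but only a logarithmic effect on the attainable error. Several limitations remain. For general residuals, we do not know whether the factor $\Gamma$ is needed between $N$ and $N\log(eL)$ observations. The procedure uses upper bounds on sparsity and on $L$, which the sparse-group lasso does not require. The logarithmic rates also use a search over supports. The conditional lower bound of Zhang et al. (2014) for efficient estimators with sparse output suggests that this cost may be hard to avoid. Finally, like the theorem they improve, our results concern the quadratic tangent model.

# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 CONVENTIONS, CONCENTRATION, AND DESCENT

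Dividing the atoms by $K$ and multiplying the coefficients by $K$ preserves $L$ and both prediction seminorms. We therefore take $K=1$.

Fix a sufficiently small absolute constant $c_0$. The constants in Appendices A.1–A.4 do not depend on $c_0$. In those sections we multiply $L$, and then $\ell$, by large absolute factors, and finally take $C_0$ large. With $\Lambda=\log L$, this ensures
$$1\le\Lambda\le c_0L,\qquad\max\{\Lambda,\log(eM)\}\le\ell,\qquad B^2L\ell/n\le c_0 .$$
We also use $\Gamma=1+B^2L\Lambda\ell/n\le2\Lambda$. These changes alter the quantities in Section 4 only by absolute factors.

An event is *likely* if it fails with probability at most $CMe^{-\ell}$. We choose the multiplier of $\ell$ so that any $CL^3\ell^2$ likely events hold together with probability at least $1-\delta/2$. Every probabilistic lemma concerns a sample of size $m\in[n/3,2n]$.

On the cone of Assumption 2, Cauchy–Schwarz gives
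$$\max\{\mathcal P_{\rm in}(u),\sqrt q\|u_T\|\}\le\sqrt L\|u\|_G.\tag{A.1}$$
Take $z=u_T$ on the cone and $z=0$ off it. Every $u$ then has a decomposition
$$u=z+v,\qquad q\|z\|^2\le L\|u\|_G^2,\qquad\|v\|_1\le\tfrac43\mathcal P_{\rm out}(u).\tag{A.2}$$
Let $\Delta(u)=\mathcal P(a^\star+u)-\mathcal P(a^\star)$. Since $\Delta\ge\mathcal P_{\rm out}-\mathcal P_{\rm in}$, the same two cases give
$$\|u\|_1\le\mathcal P(u)\le2\Delta(u)+3\sqrt L\|u\|_G.\tag{A.3}$$

Write $\tilde{\mathbf Z}=\mathbf Z-\bar{\mathbf Z}$. The first lemma controls truncation and treats directions chosen before the next observation is seen.

**Lemma A.1.** *Let $u_1,\dots,u_m$ be predictable, with $\|u_t\|_1\le\rho$. The following statements are likely.*

*(i) $m^{-1}\sum_t\|\tilde{\mathbf Z}_tu_t\|^2\le Cc_0\rho^2/(L\Lambda)$.*

*(ii) For all $u$, $\ \mathbb E\|\tilde{\mathbf Z}u\|^2+m^{-1}\sum_t\|\tilde{\mathbf Z}_tu\|^2\le Cc_0\|u\|_1^2/(L\Lambda)$.*

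*(iii) Among the averages over $t$ of $\|u_t\|_G^2$, $\|\mathbf Z_tu_t\|^2$ and $\|\bar{\mathbf Z}_tu_t\|^2$, each is at most $C$ times any other plus $Cc_0\rho^2/L$.*

*Proof.* For a bounded dictionary, $\tilde{\mathbf Z}=0$. Otherwise,
$$\mathbb E\exp(\|\tilde Z_j\|^2/2)\le1+e^{1-B^2/2}\le1+3L^{-3}.$$
By convexity, the same bound holds for $\tilde{\mathbf Z}u$ when $\|u\|_1\le1$. Iterated conditioning and Markov's inequality bound the average in (i) by $\rho^2(6L^{-3}+2\ell/m)$, which proves (i).

For the empirical part of (ii), apply (i) to each coordinate vector and use the triangle inequality. The population part follows from the displayed exponential moment.

For (iii), let $U_t=\|\bar{\mathbf Z}_tu_t\|^2/(B\rho)^2\in[0,1]$, with conditional mean $\bar U_t$. The conditional means of $e^{U_t}$ and $e^{-U_t}$ are at most $e^{2\bar U_t}$ and $e^{-\bar U_t/2}$. It is therefore likely that
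$$\sum U_t\le2\sum\bar U_t+\ell,\qquad\sum\bar U_t\le2\sum U_t+2\ell .$$
Combine these inequalities with (i) and (ii). □

We next record the deterministic properties of the update in Section 3.

**Lemma A.2.** *Let $u=z+v$, with $z$ supported on $A$ and $\|v\|_1\le\rho$. Then $u=[w^\circ]$ for a state satisfying $D(w^\circ,w_0)\le D_0:=\frac12|A|\|z\|^2+\rho^2\ell$. Moreover,*
$$D(w^\circ,w\oplus h)=D(w^\circ,w)-\langle h,u-[w]\rangle+Q_w(h),\tag{A.4}$$
*where*
$$0\le Q_w(h)=\frac{\|h_A\|^2}{2|A|}+\rho^2\log\sum_{j,\pm}p_j^\pm e^{\pm h_j/\rho}-\rho\langle h,p^+-p^-\rangle\le\|h\|_\infty^2 .$$
*Suppose that $w_0$ and all updated states are projected, as in (3.4), onto a closed convex set containing $w^\circ$. If the steps have the form $h_t=\bar{\mathbf Z}_t^\top(d_t-x_t)/(4B^2)$, with $x_t=\bar{\mathbf Z}_t([w_t]-u)$, then*
$$\sum_t\|x_t-d_t\|^2+2\sum_t\|x_t\|^2\le2\sum_t\|d_t\|^2+16B^2D_0.\tag{A.5}$$

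*Proof.* Put the positive and negative parts of $v/\rho$ in $p^+$ and $p^-$, and spread the remaining mass uniformly. The divergence from the uniform law is at most $\log(2M)\le\ell$. Expanding $D$ gives (A.4). Jensen's inequality and Hoeffding's lemma give the two bounds on $Q_w$.

Let $w'$ be the projection of a state $w$. The derivative of $D(\cdot,w)$ at $w'$ in the direction of $w^\circ$ is nonnegative and equals $D(w^\circ,w)-D(w^\circ,w')-D(w',w)$. Thus projection cannot increase $D(w^\circ,\cdot)$. Summing (A.4) yields
$$\sum_t\{\langle x_t-d_t,x_t\rangle-\tfrac14\|x_t-d_t\|^2\}\le4B^2D_0 .$$
Now use $2\langle x-d,x\rangle=\|x-d\|^2+\|x\|^2-\|d\|^2$. □

### A.2 COMPARISON OF EMPIRICAL AND POPULATION GEOMETRY

The next lemma charges all amplitude levels to a single entropy budget, as in the entropic descent argument of Burstein et al. (2026). We add a Euclidean potential on $T$, which confines the loss to $\mathcal P_{\rm out}$. Random signs remove any dependence on the output dimension.

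**Lemma A.3.** *It is likely that, for all $u$,*
$$\|u\|_G^2\le C|u|^2+C\Gamma\,\mathcal P_{\rm out}(u)^2/L .$$

*Proof.* Fix $\rho\in(0,1]$, to be chosen below. First consider $u=z+v$ with $z$ supported on $T$, $q\|z\|^2\le1$ and $\|v\|_1\le\rho$.

Draw a pool of $2m$ independent observations in pairs. Independent fair coins designate one member of each pair as real and the other as a ghost. The real observations form our sample. Put $f_i=\|\bar{\mathbf Z}_iu\|\le2B$, $\pi_0=L^{-2}$, and $t_k=2^{1-k}B$ for $k\ge1$.

*Encoding.* Use an auxiliary sequence of independent pairs $(i,\omega)$. Here $i$ is uniform on the pool, and $\omega$ is an independent uniform sign vector in the output space. Start at level $k=1$ with state $w_0$ and $A=T$. Call $i$ *wrong* if $\|\bar{\mathbf Z}_i(u-[w])\|>t_k/2$. Repeat the following rule.

- If at most $2m\pi_0$ indices are wrong, write "stop" and move to level $k+1$.
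- Otherwise, read the next pair $(i,\omega)$. If $i$ is not wrong, write $0$.
- If $i$ is wrong, write the sign $\varsigma\in\{\pm1\}$ of $\langle\omega,\bar{\mathbf Z}_i(u-[w])\rangle$. Replace $w$ by $w\oplus\varsigma h$, where $h=\eta\bar{\mathbf Z}_i^\top\omega$ and $\eta=t_k/(16B^2)$.

Jensen's inequality gives $\mathbb E_\omega Q_w(h)\le\eta^2B^2$, and $Q_w(\varsigma h)\le Q_w(h)+Q_w(-h)$. Khintchine's inequality gives $\mathbb E|\langle\omega,x\rangle|\ge\|x\|/2$. By (A.4), each update decreases $D(w^\circ,w)$ in conditional mean by at least
$$\eta t_k/4-2\eta^2B^2=t_k^2/(128B^2).$$
Let $\nu_k$ count the updates at level $k$. Conditionally on the pool and the coins, we obtain
$$\sum_kt_k^2\,\mathbb E\nu_k\le128B^2(1+\rho^2\ell).$$
Each pair read causes an update with conditional probability at least $\pi_0$. Level $k$ therefore ends almost surely and contains at most $\mathbb E\nu_k/\pi_0$ zeros in expectation.

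Give the symbol $0$ weight $1-\pi_0$, and each other symbol weight $\pi_0/3$. The weight $\operatorname{wt}(c)$ of a word is the product of its symbol weights. Let $c_k$ be the word written up to the $k$th stop. Then
$$\mathbb E\log\{1/\operatorname{wt}(c_k)\}\le C\Lambda\sum_{k'\le k}(\mathbb E\nu_{k'}+1).$$
Since the $t_k$ decrease geometrically,
$$\sum_kt_k^2\,\mathbb E\log\{1/\operatorname{wt}(c_k)\}\le CB^2\Lambda(1+\rho^2\ell).\tag{A.6}$$

*Symmetrization.* Any word $c$ ending at its $k$th stop determines a state $w_c$ from the pool and the auxiliary sequence alone. Define
$$E_c=\{i:\|\bar{\mathbf Z}_i[w_c]\|>3t_k/2\}.$$
Let $\#$ and $\#'$ count real and ghost indices, and put
$$W=\sum_k2^{-k}\sum_c\operatorname{wt}(c)\exp\{(\#'E_c-3\#E_c)/2\}.$$
The inner sum runs over words ending at their $k$th stop. These words are prefix-free, so their weights sum to at most one. Averaging over the coins, each pair contributes a factor $1$, $e^{-1}$, or $(e^{1/2}+e^{-3/2})/2<1$. Hence $\mathbb EW\le1$. The variable $W$ does not depend on $u$.

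Apart from at most $2m\pi_0$ indices, $\{f_i>2t_k\}\subset E_{c_k}\subset\{f_i>t_k\}$. Therefore
$$\#'\{f_i>2t_k\}\le3\#\{f_i>t_k\}+8m\pi_0+2\log(1+W)+2k+2\log\{1/\operatorname{wt}(c_k)\}.$$
Multiply by $t_k^2$ and sum over $k$. For $0\le f\le2B$, we have
$$\sum_kt_k^2\mathbf 1\{f>2t_k\}\ge f^2/16,\qquad\sum_kt_k^2\mathbf 1\{f>t_k\}\le4f^2/3 .$$
Now take expectations given the real sample, and write $\bar W$ for the conditional mean of $W$. By (A.6) and Jensen's inequality,
$$\mathbb E\|\bar{\mathbf Z}u\|^2\le\frac{64}m\sum_{i\ \rm real}f_i^2+CB^2\Big\{\pi_0+\frac{\log(1+\bar W)+\Lambda(1+\rho^2\ell)}m\Big\}.$$
This holds almost surely on a countable dense set of admissible $u$, and hence for all of them by continuity.

*Rescaling.* It is likely that $\bar W\le e^\ell$. Lemma A.1(ii) then gives, for some $C_1\ge1$,
$$\|u\|_G^2\le C_1\{|u|^2+(c_0+\rho^2\Gamma)/L\}.$$
Take $c_0\le1/(4C_1)$ and $\rho^2=1/(4C_1\Gamma)$. For a general $u\ne0$, use (A.2) and divide by $\max\{\sqrt q\|z\|,\|v\|_1/\rho\}$. The result is
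$$\|u\|_G^2\le C_1|u|^2+\frac1{2L}\{L\|u\|_G^2+2\mathcal P_{\rm out}(u)^2/\rho^2\}.$$
Rearranging proves the lemma. □

For a fixed linear functional, the factor $\Gamma$ can be removed.

**Lemma A.4.** *Fix $\zeta$ such that $\langle\zeta,u\rangle\le\mathcal P_{\rm in}(u)$ for all $u$. It is likely that, for all $u$,*
$$\langle\zeta,u\rangle\le\tfrac13\mathcal P_{\rm out}(u)+C_2\sqrt L\,|u| .$$

*Proof.* By homogeneity, it suffices to prove $|u|^2\ge c/L$ on the closed convex set
$$\mathcal K_\zeta=\{u:\langle\zeta,u\rangle=1,\ \mathcal P_{\rm out}(u)\le3\},$$
which we may assume nonempty. This set lies in the cone of Assumption 2. By (A.1), its members satisfy $\|u\|_G^2\ge1/L$ and $\|u\|_1\le4\sqrt L\|u\|_G$.

Run the projected update with $A=T$, $\rho=3$ and the constraint $u_t=[w_t]\in\mathcal K_\zeta$. Use the steps $h_t=-\bar{\mathbf Z}_t^\top\bar{\mathbf Z}_tu_t/(4B^2)$. The iterates are predictable. Applying Lemma A.1(iii) to $u_t/\|u_t\|_G$ shows that it is likely that
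$$m^{-1}\sum_t\|\bar{\mathbf Z}_tu_t\|^2\ge c/L .$$

Take any $u\in\mathcal K_\zeta$ with $|u|^2\le1/L$. Lemma A.3 and (A.1) give $q\|u_T\|^2+\|u\|_1^2\le C\Gamma\le C\Lambda$. Thus Lemma A.2 applies with $z=u_T$, $D_0\le C\ell$ and $d_t=-\bar{\mathbf Z}_tu$. Together with Lemma A.1(ii), it yields
$$\frac cL\le\frac2m\sum_t\|\bar{\mathbf Z}_tu\|^2+\frac{CB^2\ell}m\le4|u|^2+\frac{Cc_0}L .$$
For small $c_0$, this proves the claim. □

Define $\zeta^\star_j=\operatorname{sign}(a_j^\star)+\mu w_sa_j^\star/\|a^\star_{\mathcal E_s}\|$ for $j\in T\cap\mathcal E_s$, and $\zeta_j^\star=0$ off $T$. This vector satisfies the hypothesis of Lemma A.4. Convexity gives $\Delta(u)\ge\langle\zeta^\star,u\rangle+\mathcal P_{\rm out}(u)$. Applying the lemma at $-u$, we find that it is likely that
$$\Delta(u)\ge\tfrac23\mathcal P_{\rm out}(u)-\tau|u|\qquad\text{for all }u.\tag{A.7}$$

### A.3 SCREENING, CORRECTION, AND SELECTION

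*Proof of Theorem 4.1.* Call a base fit *accurate* if its in-sample error is at most $r$. Steps 2–4 are run only when $n<B^2L\Lambda\ell$. The algorithm therefore makes at most $CN^2$ base fits, and all are accurate except with probability $CN^2\delta_0$. The argument below uses at most $CL^3\ell^2$ likely events.

Condition on a block I for which the base fit is accurate, Lemma A.3 holds, and Lemma A.4 holds for $\zeta^\star$.

*Localization.* Put $\hat u=\hat a-a^\star$. Since $a^\star$ is feasible in (3.2), $|\hat u|\le2r$ and $\Delta(\hat u)\le0$. By (A.7),
$$-2\tau r\le\Delta(\hat u)\le0,\qquad\mathcal P_{\rm out}(\hat u)\le3\tau r .$$
Hence $a^\star\in\mathcal K$. Every $u\in\mathcal K-a^\star$ has $|u|\le4r$ and $\Delta(u)\le2\tau r$, so $\mathcal P_{\rm out}(u)\le9\tau r$. Lemma A.3 and (A.3) give
$$\|u\|_G^2\le C\Gamma r^2,\qquad\|u\|_1\le C\sqrt L\max\{r,\|u\|_G\}\le C\sqrt{\Gamma L}\,r.\tag{A.8}$$
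If the algorithm stops at Step 1, then $\Gamma\le2$ and the proof is complete.

*Screening.* The right side of Lemma A.4 is the support function of a compact convex set, so that set contains $\zeta^\star$. Explicitly,
$$\zeta^\star=\hat{\mathbf G}\beta+(\gamma'+y')/3,\qquad|\beta|\le\tau,\qquad\|y'\|_\infty\le1,\qquad\|\gamma'_{\mathcal E_s}\|\le\mu w_s,$$
where $y'$ vanishes on $T$ and $\gamma'$ vanishes on $G_\star$. Set
$$y=\operatorname{sign}(a^\star)-y'/3,\qquad\gamma=\zeta^\star-\operatorname{sign}(a^\star)-\gamma'/3 .$$
Then $\langle\gamma+y,a^\star\rangle=\mathcal P(a^\star)$. Consequently,
$$\mathcal P(\hat a)-\langle\gamma+y,\hat a\rangle=\Delta(\hat u)-\langle\hat{\mathbf G}\beta,\hat u\rangle\le2\tau r .$$
This triple is feasible in (3.3), with objective at most $2q/3$. Each member of $\hat T$ contributes at least $1/3$ to the optimal objective. Hence $|\hat T|\le2q$.

For the optimizing triple and every $a$,
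$$\mathcal P(a)-\langle\gamma+y,a\rangle\ge\sum_j(1-|y_j|)|a_j|\ge\tfrac13\|a_{\hat T^c}\|_1 .$$
The left side is at most $2\tau r$ at $\hat a$. At $a^\star$, it is at most $2\tau r-\Delta(\hat u)+\tau|\hat u|\le6\tau r$. Therefore $\|\hat u_{\hat T^c}\|_1\le24\tau r$.

Decompose $\hat u=z+v$ by (A.2). Since $z$ is either $\hat u_T$ or zero,
$$\|z_{\hat T^c}+v\|_1\le28\tau r=\rho,\qquad|\hat T|\,\|z_{\hat T}\|^2\le C\Gamma Lr^2 .$$
Thus Lemma A.2 represents $a^\star-\hat a$ with $A=\hat T$ and $D_0\le C\ell Lr^2$.

*Correction.* We use the exchangeability of prefixes, as in Haussler et al. (1994) and Aden-Ali et al. (2023). Given the data and the set of the first $n+t$ indices in a random ordering, the last of these indices is uniform on that set. The fit $\check a_t$ depends only on the set. Hence
$$\mathbb E\big[\|\mathbf Z_t(\check a_t-a^\star)\|^2\,\mathbf 1\{\check a_t\text{ is accurate}\}\mid\text{data}\big]\le r^2 .$$
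By Markov's inequality, the average of these variables over $t$ exceeds $3r^2$ with conditional probability at most $1/3$. The orderings are independent. It is therefore likely that the average is at most $3r^2$ for at least one ordering.

For each ordering, $u_t=a_t-a^\star$ is predictable. By (A.8), Lemma A.1 applies to $u_t$ with radius $C\sqrt{\Gamma L}\,r$. It also applies to $u_t/\max\{r,\|u_t\|_G\}$ with radius $C\sqrt L$. Assume its conclusions for all orderings, and assume that all base fits are accurate.

For an ordering with average at most $3r^2$, put $d_t=\mathbf Z_t(\check a_t-a^\star)-\tilde{\mathbf Z}_tu_t$. Lemma A.1(i) and $\Gamma\le2\Lambda$ give $n^{-1}\sum_t\|d_t\|^2\le Cr^2$. The steps (3.4) have the form required for (A.5), with $x_t=\bar{\mathbf Z}_tu_t$. Therefore
$$\frac1n\sum_t\|\bar{\mathbf Z}_tu_t\|^2\le Cr^2+\frac{CB^2L\ell r^2}n\le Cr^2 .$$
If $\|u_t\|_G>r$ for every $t$, Lemma A.1(iii) for the normalized iterates gives
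$$1\le\frac{Cr^2}{\min_t\|u_t\|_G^2}+Cc_0 .$$
In all cases, some stored vector has population error at most $Cr$.

*Selection.* Block III is independent of the stored vectors. For each stored error $u$, apply Lemma A.1(iii) to the constant sequence $u/\max\{r,\|u\|_G\}$. On block III, this gives
$$|u|\le C\max\{r,\|u\|_G\},\qquad\|u\|_G\le\max\{r,C|u|\}.$$
Since the base fit on that block is accurate, the selected vector has empirical error within $2r$ of the smallest stored empirical error. The two inequalities now yield $\|\tilde a-a^\star\|_G\le Cr$. □

### A.4 IN-SAMPLE ESTIMATION

Write $\xi=m^{-1}\sum_i\mathbf Z_i^\top\varepsilon_i$. Let $\mathcal U$ be the union, over $A\in\mathcal F$, of the coordinate subspaces supported on $A\cup T$. Each has dimension at most $2q$. The next lemma controls small residuals through the number of supports and large residuals through their rarity.

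**Lemma A.5.** *It is likely that, for all $u\in\mathcal U$,*
$$\langle\xi,u\rangle\le CK_\star\sqrt{\Xi/m}\,\big(|u|+\|u\|_G+\|u\|_1/\sqrt L\big).$$

*Proof.* Take $K_\star=1$ and put $\mathcal W=L\log(eM)$, so that $H\le\mathcal W\le m$. Define
$$V=m\sup_{u\in\mathcal U}\{\langle\xi,u\rangle-|u|^2-\|u\|_G^2-2\|u\|_1^2/L\}.$$
It suffices to show $\|V\|_{L_\ell}\le C\Xi$. Markov's inequality and optimization over multiples of $u$ then give the claim.

We use offset symmetrization, as in Liang et al. (2015). Introduce a ghost sample, recall that $\mathbb E\xi=0$, and apply Jensen's inequality. Exchanging observations within pairs introduces independent signs $\varsigma_i$ and leaves the quadratic terms unchanged. Splitting the supremum between the two samples gives $\|V\|_{L_\ell}\le\frac12\|F\|_{L_{2\ell}}^2$, where
$$F=\sup\Big\{\sum_i\varsigma_i\langle\varepsilon_i,\mathbf Z_iu\rangle:u\in\mathcal U,\ \sum_i\|\mathbf Z_iu\|^2+\frac mL\|u\|_1^2\le1\Big\}.$$

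Set $b_2^2=4\Lambda$ and $b_1^2=\min\{b_2^2,4\log(e\mathcal W/H)\}$. Define $F_1,F_2,F_3$ by retaining in the signed sum only those indices for which $\|\varepsilon_i\|$ lies in $[0,b_1]$, $(b_1,b_2]$ or $(b_2,\infty)$, respectively. Then $F\le F_1+F_2+F_3$.

We use the following fact (Boucheron et al., 2013, Theorem 6.10). A convex $b$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(8b^2)}$.

*Small residuals.* Condition on the data. On one subspace, the supremum defining $F_1$ is at most the norm of a projection of $(\varsigma_i\varepsilon_i\mathbf 1\{\|\varepsilon_i\|\le b_1\})_i$ onto a space of dimension at most $2q$. This norm is convex and $b_1$-Lipschitz in the signs, and its second moment is at most $2qb_1^2$. Concentration and a union bound over $\mathcal F$ give
$$\|F_1\|_{L_{2\ell}}^2\le Cb_1^2(H+\ell)\le C\Xi .$$

*Intermediate residuals.* We may assume $b_1<b_2$. Put
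$$U_{ij}=\langle\varepsilon_i,Z_{ij}\rangle^2\,\mathbf 1\{b_1<\|\varepsilon_i\|\le b_2\}.$$
Given the data, $F_2$ is convex and $b_2$-Lipschitz. Since $\|u\|_1^2\le L/m$, its squared conditional mean is at most $C(\mathcal W/m)\max_j\sum_iU_{ij}$.

Using $e^x\le1+xe^x$ and Hölder's inequality with four factors,
$$\mathbb Ee^{U_{ij}/(4b_2^2)}\le1+b_2^{-2}\,\mathbb E\big[\|\varepsilon\|^2\|Z_j\|^2e^{\|Z_j\|^2/4}\mathbf 1\{\|\varepsilon\|>b_1\}\big]\le1+\frac{CH}{b_2^2\mathcal W}.$$
Chernoff's bound and a union bound over $j$ show that $\max_j\sum_iU_{ij}$ has $L_\ell$ norm at most $C(mH/\mathcal W+b_2^2\ell)$. Hence
$$\|F_2\|_{L_{2\ell}}^2\le C(H+b_2^2\ell)\le C\Xi .$$

*Large residuals.* Put $U'_{ij}=\varsigma_i\langle\varepsilon_i,Z_{ij}\rangle\mathbf 1\{\|\varepsilon_i\|>b_2\}$. These variables are centered, and $\mathbb Ee^{|U'_{ij}|}\le e$. For $|x|\le1/4$, Hölder's inequality gives
$$\mathbb Ee^{xU'_{ij}}\le1+Cx^2\,\mathbb P(\|\varepsilon\|>b_2)^{1/4}\le1+Cx^2/L .$$
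Apply Chernoff's bound with $x=\pm\sqrt{L\ell/m}$. Since $F_3\le\sqrt{L/m}\max_j|\sum_iU'_{ij}|$, we obtain $\|F_3\|_{L_{2\ell}}^2\le C\ell$. Adding the three bounds proves the lemma. □

*Proof of Theorem 4.2.* Fix $m\in[n,2n]$. Suppose that
$$\langle\xi,u\rangle\le r_0\{|u|+\mathcal P_{\rm out}(u)/\sqrt L\}\qquad\text{for all }u\in\mathcal A-a^\star.\tag{A.9}$$
Choose $\lambda=3r_0/(2\sqrt L)$. For $u=\check a-a^\star$, optimality in (3.1) gives $\frac12|u|^2+\lambda\Delta(u)\le\langle\xi,u\rangle$. After substituting (A.7) and (A.9), the terms in $\mathcal P_{\rm out}$ cancel. Thus
$$|\check a-a^\star|\le r:=(2+3C_2)r_0 .$$
It remains to show that (A.9) is likely in each of three cases.

First take $\mathcal A=\mathcal A_{\mathcal F}$. By (A.2), $\|u\|_1\le\sqrt L\|u\|_G+\frac43\mathcal P_{\rm out}(u)$. Lemmas A.3 and A.5 then give (A.9) with $r_0^2=CK_\star^2\Gamma\Xi/n$.

Next take $\mathcal A=\mathbb R^M$. Split the sample into two nearly equal halves, with score averages $\xi^1$ and $\xi^2$. By Bernstein's inequality, it is likely that $\|\xi^k\|_\infty\le CK_\star\sqrt{\ell/n}$ for both $k$. Condition on half $k$. If $\xi^k\neq0$, apply Lemma A.4 on the other half to $\zeta=\xi_T^k/\|\xi^k\|_\infty$. Since $\|u_{T^c}\|_1\le\mathcal P_{\rm out}(u)$, we obtain
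$$\langle\xi^k,u\rangle\le\|\xi^k\|_\infty\{\tfrac43\mathcal P_{\rm out}(u)+C\sqrt L|u|\}\qquad\text{for all }u .$$
Averaging over the halves gives (A.9) with $r_0^2=CK_\star^2L\ell/n$. In this case every optimization in the algorithm is convex, apart from the finite comparison in Step 4.

Finally, assume the condition of part (b), and take $\mathcal A=\mathcal A_{\mathcal F}$. Condition on the design. The image of each subspace in $\mathcal U$ under the stacked design has a $1/2$-net of its unit sphere with at most $5^{2q}$ points. A sub-Gaussian union bound makes it likely that $\langle\xi,u\rangle\le C\sigma\sqrt{(H+\ell)/m}\,|u|$ on $\mathcal U$. This is (A.9) with $r_0^2=C\sigma^2(H+\ell)/n$.

In each case, Theorem 4.1 applies with $\delta_0=CMe^{-\ell}$. Our choice of $\ell$ ensures $CN^2\delta_0\le\delta/2$. For part (a), use whichever of the first two choices has the smaller radius. □

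### A.5 LOWER BOUNDS

We return to the original value of $L$ and write $n=n_{\rm fit}$.

Index the atoms by $(i,j)\in[q]\times[M/q]$, and let $\mathsf H$ be a $q\times q$ Hadamard matrix. Given $\beta_1,\dots,\beta_q\ge1$, let $U=x$ with probability $1/(L\beta_x^2)$ for $x\in[q]$, and let $U=0$ otherwise. With independent uniform signs $\chi_j$, define
$$Z_{(i,j)}=\beta_U\mathsf H_{Ui}\chi_j,\tag{A.10}$$
where all atoms vanish if $U=0$. Then $\mathbb E\mathbf Z^\top\mathbf Z=\kappa^2I$. For $y\in\mathbb R^q$, placing the coefficients $\mathsf H^\top y/q$ on block $j$ produces the $q$-sparse signal $\beta_Uy_U\chi_j$.

*Proof of Theorem 4.3(a).* Let $q'=\lceil\sqrt q\rceil$. Set $\beta_x=\beta$ for $x\le q'$ and $\beta_x=1$ otherwise. In the bounded case, take $\beta=1$. In the general case, take $\beta^2=\frac12\log L$. This is admissible because every atom satisfies
$$\mathbb Ee^{Z^2}\le1+e\kappa^2+q'/\sqrt L\le2 .$$
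Put $p=1/(L\beta^2)$. We use two families of noiseless signals.

First fix $j$, and let $y$ have independent uniform signs in its first $q'$ coordinates and zeros elsewhere. Let $V$ count the values $x\le q'$ that do not occur in the sample. Then $\mathbb EV\ge q'e^{-2pn}$ and $\operatorname{Var}V\le\mathbb EV$. The second-moment inequality gives $\mathbb P(V>0)\ge\frac12\min\{1,\mathbb EV\}$. On this event, any estimator errs with conditional probability at least $1/2$. Its average error probability therefore exceeds $\delta$ if $2pn<\log\{q'/(4\delta)\}$.

Next fix $y=(1,0,\dots,0)$, and let $j$ be uniform. With probability at least $1/2$, at most $2pn$ observations have $U=1$. Given such a design, the response vector takes at most $2^{2pn}$ values. If $2pn\le\log_2\{M/(2q)\}$, the average error probability is at least $1/4$.

The larger of the two logarithmic thresholds is at least $c\log(eM/\delta)$. Taking the union of the two families proves the claim. □

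*Proof of Theorem 4.3(b).* Let $f(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$ and $f_h=f(\cdot-h)$. Since $\sqrt f$ is Lipschitz,
$$\int(\sqrt{f_h}-\sqrt f)^2\le Ch^2,\qquad(f_h-f)^2\le Ch^2f+Ch^4 .$$
Let $\psi$ be the Cauchy density and put $\bar f=f+\alpha^2\psi$, where $0<\alpha\le1$. The difference $f_h-f$ is supported on a set of length at most four, on which $\psi\ge c/(1+h^2)$. Also,
$$\int f_h^2/\bar f=1-\alpha^2+\int(f_h-\bar f)^2/\bar f .$$
Jensen's inequality therefore yields
$$\mathrm{KL}\Big(f_h\,\Big\|\,\frac{\bar f}{1+\alpha^2}\Big)\le C\Big\{\alpha^2+h^2+\frac{h^4(1+h^2)}{\alpha^2}\Big\}.\tag{A.11}$$

In both constructions below, the noise vanishes outside a design event of probability $p$. On that event, it equals $b$ times an independent draw from $f$, where $b^2=K_\star^2\log(1+1/p)$. The noise is conditionally centered and satisfies $\mathbb Ee^{\varepsilon^2/K_\star^2}\le2$.

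*The entropy term.* Take $p=\kappa^2$. On the design event, let the atoms be independent uniform signs, and let them vanish elsewhere.

We use the sparse Varshamov–Gilbert bound. For $1\le k\le m$, there are at least $\max\{2,e^{ck\log(em/k)}\}$ $k$-sparse unit vectors in $\mathbb R^m$ with pairwise distances at least $c$. Apply it with $(k,m)=(q,s_0d)$ inside $s_0$ fixed sources, and with $(k,m)=(s_0,S)$ using one atom per source. The larger packing $\mathcal V\subset\mathcal A_{\mathcal F}$ has $\log|\mathcal V|\ge cH$.

Consider the coefficients $b\alpha v$ for $v\in\mathcal V$. On the design event, the shift $h=\alpha\mathbf Zv$ satisfies $\mathbb Eh^{2k}\le C\alpha^{2k}$ for $k\le3$. Define a reference law with the same design, under which $R/b$ has density $\bar f/(1+\alpha^2)$ on that event and $R=0$ elsewhere. By (A.11), every sample law has divergence at most $Cnp\alpha^2$ from the reference sample law.

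Choose $\alpha^2=c'H/(np)$, with $c'$ small. The sample-size hypothesis ensures $\alpha\le1$. Fano's inequality, in the form $\mathrm{kl}(P_{\rm success},1/|\mathcal V|)\le Cnp\alpha^2$ for the binary divergence $\mathrm{kl}$, shows that every test errs with probability at least $1/4$. The squared population distances between hypotheses are at least $cpb^2\alpha^2\ge cb^2H/n$. This gives the first term.

*The confidence term.* Use (A.10) with every $\beta_x=1$, and label the atoms so that the first block belongs to $\mathcal F$. Take the design event $\{U=1\}$, so that $p=1/L$. Compare the signals $0$ and $b\alpha\mathbf 1\{U=1\}\chi_1$, where $\alpha^2=c'L\log(1/\delta)/n$.

The Hellinger affinity of one observation is at least $1-C\alpha^2/L$. By Le Cam's inequality, every test errs under one hypothesis with probability at least $\frac14e^{-Cn\alpha^2/L}$. This exceeds $\delta$ when $c'$ is small. The squared population distance between the signals is $c'b^2\log(1/\delta)/n$, which gives the second term.

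The larger of the two terms is at least half their sum. For the conditionally sub-Gaussian class, repeat both constructions with $b=\sigma$ and apply Hoeffding's lemma. □
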